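\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tour}{\mathrm{tour}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Negatively Correlated Tree Rounding of the Subtour LP\\ Need Not Beat 3/2 and Cannot Reach 4/3 in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several algorithms for the metric TSP sample a tree whose marginals come from an optimal solution of the Subtour LP, add a cheapest matching on its odd vertices, and shortcut. The standard samplers, including maximum entropy and swap rounding, are negatively correlated. We show that this property is too weak to beat $\frac32$ and too strong to reach $\frac43$.

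First, we give an instance and a negatively correlated distribution with the exact LP marginals for which every sampled tree leads to a tour of cost at least $\frac32-\epsilon$ times the optimum. Second, we give instances on which every distribution with the LP marginals and pairwise negatively correlated edges has expected cost at least $\frac{11}{8}-\epsilon$ times the optimum. In both results the LP optimum is unique and half-integral, and the bound holds for the best choice of minimum matching, Euler tour and shortcuts. Finally, we show that optimal shortcutting does not improve the worst-case ratio of the maximum entropy algorithm, where the worst case is over all instances and all optimal LP solutions.
\end{abstract}

\section{Introduction}

An instance of the metric traveling salesman problem (TSP) consists of a set $V$ of $n$ vertices and symmetric nonnegative costs $c$ on the edges of the complete graph, satisfying the triangle inequality. We write $\OPT$ for the least cost of a Hamiltonian cycle.

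The algorithm of Christofides \cite{Chr76} and Serdyukov \cite{Ser78} starts from a minimum spanning tree. It adds a cheapest perfect matching on the vertices of odd degree and shortcuts an Euler tour of the result. Wolsey \cite{Wol80} proved that its cost is within a factor $\frac32$ of the \emph{Subtour LP}:
\begin{equation}\label{LP}
\begin{aligned}
\min\quad & c(x)=\sum_e c_ex_e\\
\text{s.t.}\quad & x(\delta(v))=2 && \forall v\in V,\\
& x(\delta(S))\ge 2 && \forall\, \emptyset\ne S\subsetneq V,\\
& x\ge 0.
\end{aligned}
\end{equation}
Here $\delta(S)$ denotes the edges leaving $S$, and $x(F)=\sum_{e\in F}x_e$. The four-thirds conjecture asserts that $\OPT$ never exceeds $\frac43$ times the value of \eqref{LP}.

Asadpour et al.\ \cite{AGM17} and Oveis Gharan, Saberi, and Singh \cite{OSS11} replaced the minimum spanning tree by a random tree with marginals taken from an optimal solution $x$. Among the distributions with those marginals they chose the one of \emph{maximum entropy}. Karlin, Klein, and Oveis Gharan \cite{KKO24} proved that a version of this algorithm has ratio $\frac32-10^{-36}$. Their proof uses the fact that the distribution is strongly Rayleigh, a powerful form of negative dependence.

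A much simpler property of this distribution is \emph{negative correlation}, which is the one used in \cite{AGM17}. Swap rounding and randomized pipage rounding have it too \cite{CVZ10}. Genova and Williamson \cite{GW17} found that swap rounding does nearly as well as max entropy in experiments. They listed negatively correlated sampling as a possible route to a ratio below $\frac32$.

Max entropy is best understood on half-integral cycle cut instances. There Jin, Klein, and Williamson proved that its ratio is at most $\frac{10}{7}$ \cite{JKW26} and at least $\frac{11}{8}$ \cite{JKW25b}, while a specialized algorithm achieves $\frac43$ \cite{JKW25}. This leaves two natural ways to seek $\frac43$ in general. One is to try another negatively correlated sampler. The other is to shortcut more carefully, since the lower bound of \cite{JKW25b} on the final tour holds only for a particular matching and a particular Euler tour.

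\subsection{Our Contribution}

We show that negative correlation alone guarantees nothing below $\frac32$, and that the two changes just described cannot reach $\frac43$, even together.

\begin{definition}
A random edge set $T$ is \textbf{negatively correlated} if, for every edge set $F$,
\[
\PP[F\subseteq T]\le\prod_{e\in F}\PP[e\in T]
\qquad\text{and}\qquad
\PP[F\cap T=\emptyset]\le\prod_{e\in F}\PP[e\notin T].
\]
For distinct edges let $\Cov(e,f)=\PP[e,f\in T]-\PP[e\in T]\,\PP[f\in T]$. We call $T$ \textbf{pairwise negatively correlated} if all these covariances are at most zero.
\end{definition}

Fix a solution $x$ and a root vertex $r$. An \emph{$r$-connector} is a connected spanning subgraph $T$ of the support of $x$ such that $T-r$ is a forest. Spanning trees are examples. So are \emph{1-trees}, in which $T-r$ is a tree and $r$ has degree two. We write $\tour(T)$ for the cost of the cheapest Hamiltonian cycle obtainable from $T$, over all minimum-cost matchings, all Euler tours and all shortcuts.

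\begin{theorem}\label{thm:weak}
For every $\epsilon>0$ there is a metric instance whose Subtour LP has a unique optimal solution $x$, which is half-integral, and a negatively correlated distribution over 1-trees with marginals exactly $x$, such that every $T$ in its support satisfies
\[
\tour(T)\ge\left(\tfrac32-\epsilon\right)\OPT .
\]
\end{theorem}

Wolsey's argument gives expected cost at most $\frac32\,c(x)$ for every distribution with marginals $x$. So $\frac32$ is exactly the guarantee that follows from negative correlation.

Our second result concerns the best negatively correlated distribution. A set $S$ is \emph{tight} if $x(\delta(S))=2$. Following \cite{JKW25,JKW26}, we call $x$ a \emph{cycle cut} solution if each tight set with at least two vertices splits into two tight sets.

\begin{theorem}\label{thm:strong}
For every $\epsilon>0$ there are $\theta>0$ and arbitrarily large metric instances with the following properties. The Subtour LP has a unique optimal solution $x$, which is a half-integral cycle cut solution. For every root $r$, every $\beta\ge0$, and every distribution over $r$-connectors with
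\[
\bigl|\PP[e\in T]-x_e\bigr|\le\theta
\qquad\text{and}\qquad
\Cov(e,f)\le\beta
\]
for all edges $e\ne f$, we have
\[
\EE[\tour(T)]\ge\left(\tfrac{11}{8}-\tfrac32\beta-\epsilon\right)\OPT .
\]
\end{theorem}

With $\beta=0$ this covers swap rounding, pipage rounding and all strongly Rayleigh distributions. It includes versions with marginals $\frac{n-1}{n}x$ or with small marginal errors, and the distribution may depend on the costs. Any sampler that keeps the LP marginals and has expected ratio $\frac43$ must, on these instances, give some pair of edges a covariance of nearly $\frac1{36}$ or more.

The tool that handles shortcutting in these two theorems also applies to arbitrary LP solutions.

\begin{theorem}\label{thm:shortcut}
Let $T$ be the max entropy 1-tree, and let $M$ be a cheapest perfect matching on its odd vertices. Then
\[
\sup\frac{\EE[\tour(T)]}{\OPT}=\sup\frac{\EE[c(T)+c(M)]}{\OPT},
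\]
where both suprema range over all instances and all optimal solutions of \eqref{LP}, rooted as in Section~\ref{sec:prelim}.
\end{theorem}

The closest earlier work is \cite{JKW25b}, which has the same constant $\frac{11}8$ as Theorem~\ref{thm:strong}. Its proof uses full independence of the random choices through a Chernoff bound, whereas ours uses only pairwise correlations. That paper also notes that it was not known whether careful shortcutting always yields a significant saving. Theorem~\ref{thm:shortcut} shows that it does not. We borrow from \cite{JKW25b} the idea of using a triangle of half-edges to make a solution extreme.

For minimum spanning trees, finding the best shortcuts is NP-hard \cite{PV84}, and they do not improve the ratio $\frac32$ (see \cite{CN78,DT07}). An example of Schalekamp and van Zuylen, reported in \cite{GW17}, concerns bad convex decompositions of $x$ into trees. Theorem~\ref{thm:weak} shows that such a decomposition can be negatively correlated.

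Our results have limits. They concern tree sampling and do not bear on the truth of the four-thirds conjecture. Theorem~\ref{thm:strong} bounds an expectation, not the best tree in the support, and it does not raise the constant of \cite{JKW25b}. Together with \cite{JKW26}, it places the best ratio of a pairwise negatively correlated sampler on half-integral cycle cut instances between $\frac{11}{8}$ and $\frac{10}{7}$. We do not determine this ratio. Finally, we do not claim that swap rounding can produce the distribution of Theorem~\ref{thm:weak}, so that particular sampler may still beat $\frac32$.

\section{Preliminaries and the Algorithm}\label{sec:prelim}

An edge is a \emph{1-edge} if $x_e=1$ and a \emph{half-edge} if $x_e=\frac12$. A vertex is \emph{plain} if it meets two 1-edges, and \emph{cubic} if it meets one 1-edge and two half-edges. We write $E(S)$ for the support edges inside $S$. Costs may be zero between distinct vertices, although all costs in the final instances we construct are positive.

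Given an $r$-connector $T$, the algorithm picks a minimum-cost perfect matching $M$ on the odd vertices of $T$ and an Euler tour of the multigraph $T\uplus M$. It then keeps one occurrence of each vertex in this cyclic sequence and deletes the others. The quantity $\tour(T)$ is the minimum cost of the result over all these choices.

For the max entropy algorithm we take the root to be plain. This is the usual normalization: as in \cite{KKO24} one splits a vertex into two copies joined by a 1-edge of cost zero, and we let $r$ subdivide that edge. The algorithm samples from the distribution of largest entropy over 1-trees with marginals $x$.

We use three known facts.

\begin{fact}[\cite{HK70}]\label{fact:HK}
Let $x\ge0$ satisfy $x(\delta(v))=2$ for all $v$, and let $r\in V$. Then $x$ is feasible for \eqref{LP} if and only if its restriction to $V-r$ is a convex combination of spanning trees of $V-r$.
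\end{fact}

\begin{fact}[\cite{GB93}]\label{fact:pars}
For costs satisfying the triangle inequality, dropping the constraints $x(\delta(v))=2$ does not change the value of \eqref{LP}.
\end{fact}

\begin{fact}[\cite{CVZ10}]\label{fact:CVZ}
Every point of the spanning tree polytope is the vector of marginals of a negatively correlated distribution over spanning trees.
\end{fact}

Our constructions use the binary hierarchies of \cite{JKW26}. Suppose $x(\delta(v))=2$ for all $v$. A set $S$ is \emph{binary} if it is a singleton, or if it is the disjoint union of two binary sets joined by edges of total value one. These joining edges form a \emph{bundle}. We fix one such recursive decomposition for each binary set we use, so its bundles partition $E(S)$.

A binary set has $x(E(S))=|S|-1$ and is therefore tight. Choosing one edge from each bundle according to $x$ gives a spanning tree of $S$ with marginals $x$.

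\begin{lemma}\label{lem:binary}
\begin{enumerate}[(a)]
\item If $S$ is binary, then a random forest with marginals $x$ on $E(S)$ always has exactly one edge in each bundle of $S$.
\item If $V-r$ is binary, then $x$ is a feasible cycle cut solution.
\end{enumerate}
\end{lemma}

\begin{proof}
For each set $A$ in the decomposition of $S$, the forest has at most $|A|-1$ edges in $E(A)$, and exactly that many in expectation. So it always has $|A|-1$. Subtracting the counts for the two halves of $A$ gives (a).

For (b), feasibility follows from Fact~\ref{fact:HK}. Let $W$ be tight with $|W|\ge2$, and let $W'$ be whichever of $W$ and $V\setminus W$ avoids $r$. Let $S$ be the smallest set of the decomposition containing $W'$.

If $W'\neq S$, then $W'$ meets both halves of $S$ and fails to contain one of them, say $A$. Then $A$ and $W$ are crossing minimum cuts, so $W\cap A$ and $W\setminus A$ are tight. If $W=S$, split it into its halves. If $W=V\setminus S$, then $S\ne V-r$, so $S$ has a sibling $B$ and a parent $P$, and $W=B\cup(V\setminus P)$.
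\end{proof}

\section{Analysis}

We first give conditions under which shortcutting cannot remove an expensive tree edge, and two gadgets that meet them. We then build the instances for Theorems~\ref{thm:weak} and~\ref{thm:strong}.

\subsection{Protecting Tree Edges from Shortcuts}

Let $d$ be costs on a set $U$ satisfying the triangle inequality, and let $\bar x$ be an optimal solution of \eqref{LP} for $d$. An \emph{expansion} of $\bar x$ is a feasible solution $x$ on a set $V$, partitioned into \emph{clusters} $C_u$ for $u\in U$, such that contracting the clusters gives $\bar x$. Some vertices of $V$ are marked as \emph{fronts} and some others as \emph{corners}. Below, degrees and parities refer to $T$.

\begin{definition}\label{def:guarded}
A cluster $C$ is \textbf{guarded} by an $r$-connector $T$ if:
\begin{enumerate}[(i)]
\item every vertex of $C$ has degree at most three, and degree exactly two unless it is a front or a corner;
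\item $C$ has at least as many odd corners as odd fronts;
\item every neighbor in the support of an odd corner of $C$ lies in $C$ and has degree two;
\item no path of $T$ consisting of fronts of $C$, including a one-vertex path, meets two different edges of $T\cap\delta(C)$.
\end{enumerate}
A guarded cluster is \textbf{protected} if every neighbor in the support of one of its fronts lies in a guarded cluster.
\end{definition}

\begin{lemma}\label{lem:transfer}
For every expansion and every $\eta>0$ there is a metric $c$ on $V$ such that:
\begin{enumerate}[(1)]
\item $x$ is optimal for $c$. Every optimal solution vanishes outside the support of $x$ and is tight on every tight set of $x$.
\item $\OPT(c)\le\OPT(d)+\eta$.
\item For every $r$-connector $T$, there is a closed walk on $U$ of $d$-length at most $\tour(T)$ that has a step between $u$ and $v$ whenever an edge of $T$ joins two protected clusters $C_u\ne C_v$.
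\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_0(v,w)$ be the $d$-distance between the clusters of $v$ and $w$. Call a pair of vertices \emph{cheap} if it is a support edge, or if it consists of a front and a corner of the same cluster. Let $c_1$ equal $1$ on cheap pairs and $2$ on all other pairs. Let
\[
c_2(v,w)=1+\mathbf 1[x_{vw}=0]+\#\{\text{tight sets of $x$ containing exactly one of $v,w$}\}.
\]
All three functions satisfy the triangle inequality. Set $c=c_0+\lambda c_1+\lambda^2c_2$, with $0<\lambda<1/(3\max c_2)$.

Any feasible solution on $V$ contracts to a vector on $U$ whose cuts are all at least two. By Fact~\ref{fact:pars}, $x$ minimizes $c_0$. Every feasible solution has total value $|V|$, so $x$ also minimizes $c_1$ and $c_2$. Hence any optimal solution for $c$ minimizes $c_2$, which gives (1). For (2), visit the clusters one at a time in the order of an optimal tour for $d$, and take $\lambda$ small enough.

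For (3), let $M$ be a minimum-cost matching and let $C$ be protected. We first show that \emph{every odd front of $C$ is matched to a corner of $C$}.

Suppose an odd front $v\in C$ is matched to some other vertex $v'$. By (ii), some odd corner $g\in C$ has a partner $g'$ that is not a front of $C$. By (iii), $g'$ is not a neighbor of $g$ in the support. So $gg'$ is not cheap. There are two cases.
\begin{itemize}
\item If $vv'$ is not cheap, replace $vv',gg'$ by $vg,v'g'$.
\item If $vv'$ is cheap, then it is a support edge, so $v'$ lies in a guarded cluster $C'$. By (i) and (iii), $v'$ is a front. By (ii), $C'$ has an odd corner $h\neq g$ whose partner $h'$ is not a front of $C'$. (When $C'=C$, two odd fronts are matched together, so there are two such corners.) Again $hh'$ is not cheap. If $gh\in M$, replace $vv',gh$ by $vg,v'h$. Otherwise replace $vv',gg',hh'$ by $vg,v'h,g'h'$.
\end{itemize}
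In each case $c_0(M)$ does not increase, by the triangle inequality and because $c_0$ vanishes inside clusters. The value $c_1(M)$ drops by at least one, and $c_2(M)$ rises by at most $3\max c_2$. So $c(M)$ drops, a contradiction.

Now fix an Euler tour of $T\uplus M$. A \emph{visit} to $C$ is a maximal run of consecutive vertices in $C$. We claim that \emph{a visit entered or left along an edge $e\in T$ contains a vertex of degree at most two in $T$}.

Otherwise, by (i), all vertices of the visit have degree three. Follow the visit from the end of $e$, which is a front by (i) and (iii). Let $R$ be the set of fronts of $C$ that can be reached from this end by paths of fronts in $T[C]$. From an odd front in $R$, the visit can only continue along a tree edge to another vertex of $R$, or along the matching edge to a corner. Indeed, by (iii) no tree edge joins an odd front to an odd corner. From such a corner every tree edge leads to a vertex of $C$ of degree two, so the visit could neither continue nor end there. Thus the visit stays in $R$ and leaves $C$ along a tree edge other than $e$. This contradicts (iv) and proves the claim.

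A vertex of degree at most two in $T$ occurs only once in the Euler tour, so it is never deleted. If $e\in T$ joins protected clusters $C_u$ and $C_v$, then the visits on both sides of $e$ keep a vertex. The final Hamiltonian cycle therefore has an edge between $C_u$ and $C_v$. Its projection to $U$ is the required walk, since $c\ge c_0$.
\end{proof}

Both gadgets get their odd corners from triangles. A \emph{thread} is a path of two 1-edges through a new plain vertex. A \emph{prism} consists of two triangles $abz$ and $a'b'z'$ of half-edges, with threads from $a$ to $a'$ and from $b$ to $b'$. It is binary, and its bundles of half-edges are
\[
\{ab,a'b'\},\qquad \{za,zb\},\qquad \{z'a',z'b'\}.
\]
Each of $z$ and $z'$ will receive one further 1-edge, leading to a plain vertex of the same cluster. The corners of a cluster are the vertices of its triangles.

Suppose $T$ contains the 1-edges at $a,b,z$ and exactly one of $za,zb$. Then $z$ has degree two, and the degrees of $a$ and $b$ differ by one. Hence
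\begin{equation}\label{eq:triangle}
\text{the triangle has exactly one odd corner, and its other corners have degree two.}
\end{equation}

\begin{figure}[t]
\centering
\begin{tikzpicture}[v/.style={circle,draw,fill=white,inner sep=0pt,minimum size=5mm,font=\scriptsize}]
\node[v] (p) at (0,1.3) {$p$};      \node[v] (q) at (0,0) {$q$};
\node[v] (s) at (1.1,1.3) {$s$};    \node[v] (t) at (1.1,0) {$t$};
\node[v] (a0) at (2.5,1.3) {$a_0$}; \node[v] (b0) at (2.5,0) {$b_0$};
\node[v] (z0) at (3.4,.65) {$z_0$}; \node[v] (z) at (4.7,.65) {$z$};
\node[v] (a) at (5.6,1.3) {$a$};    \node[v] (b) at (5.6,0) {$b$};
\node[v] (a1) at (7,1.3) {$a'$};    \node[v] (b1) at (7,0) {$b'$};
\node[v] (z1) at (7.9,.65) {$z'$};  \node[v] (o) at (8.8,.65) {$o$};
\foreach \i/\j in {p/q,s/a0,t/b0,z0/z,a/a1,b/b1}
  \draw[thick] (\i) -- node[circle,fill,inner sep=1.2pt]{} (\j);
\draw[thick] (z1)--(o) (o)--(9.6,.65);
\foreach \i/\j in {p/s,s/t,t/q,a0/b0,a0/z0,b0/z0,z/a,z/b,a/b,a1/b1,a1/z1,b1/z1}
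  \draw[dashed] (\i)--(\j);
\draw[dashed] (p)--(-.8,1.3) (q)--(-.8,0);
\begin{scope}[shift={(12.6,.65)}]
\foreach \i in {0,...,5} \node[v] (h\i) at ({180-60*\i}:1.1) {$v_\i$};
\draw[dashed] (h0)--(h1)--(h2)--(h3)--(h4)--(h5)--(h0);
\draw[thick] (h1)--(h4) (h2)--(h5) (h0)--(-1.9,0) (h3)--(1.9,0);
\end{scope}
\end{tikzpicture}
\caption{Left: the cluster that replaces a cubic vertex. Right: a cell. Solid edges are 1-edges and dashed edges are half-edges.}\label{fig:gadgets}
\end{figure}

Suppose every vertex is plain or cubic in $\bar x$, and fix a plain vertex $r_0$. In the \emph{standard expansion}, each plain vertex is its own cluster, and each cubic vertex is replaced by the cluster of Figure~\ref{fig:gadgets}. This cluster has:
\begin{itemize}
\item four fronts $p,s,t,q$, with half-edges $ps,st,tq$;
\item a triangle $a_0b_0z_0$ of half-edges, a prism, and a plain vertex $o$ with a 1-edge $z'o$;
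\item threads from $p$ to $q$, from $s$ to $a_0$, from $t$ to $b_0$, and from $z_0$ to $z$.
\end{itemize}
The two half-edges of the original vertex are attached to $p$ and $q$, and its 1-edge to $o$.

The cluster is binary. Join the threads at $s$ and $t$ by the bundle $\{st,a_0b_0\}$. Then add the thread at $p$ by $\{ps,tq\}$, add $z_0$ by $\{z_0a_0,z_0b_0\}$, and add the remaining pieces by 1-edges. We call $T$ \emph{regular} at the cluster if it contains exactly one edge of each bundle, as well as the 1-edge leaving at $o$.

\begin{lemma}\label{lem:standard}
The standard expansion $x$ is feasible and half-integral, and it is the unique optimal solution for the metric of Lemma~\ref{lem:transfer}. If $U-r_0$ is binary for $\bar x$, then $x$ is a cycle cut solution. Every cluster at which $T$ is regular is guarded.
\end{lemma}

\begin{proof}
Spanning trees of the clusters and a spanning tree of $U-r_0$ combine into a spanning tree of $V-r_0$. So $x$ is feasible by Fact~\ref{fact:HK}. If $U-r_0$ is binary, then so is $V-r_0$, and Lemma~\ref{lem:binary}(b) applies.

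Let $x'$ be optimal, and apply Lemma~\ref{lem:transfer}(1). The two ends of a 1-edge form a tight set, so $x'$ equals one on all 1-edges. The degree constraints then force $x'=\frac12$ on each triangle. The threads at $s$ and $t$ together form a tight set, so $x'_{st}+x'_{a_0b_0}=1$ and $x'_{st}=\frac12$. The degree constraints at $s,t,p,q$ now determine all other half-edges. Thus $x'=x$.

Finally, suppose $T$ is regular at a cluster. Condition (i) of Definition~\ref{def:guarded} is immediate, and \eqref{eq:triangle} gives (iii) and three odd corners. Exactly one of $ps,tq$ is in $T$, which gives (iv). It also shows that exactly one of $s,t$ is odd. So there are at most three odd fronts, which gives (ii).
\end{proof}

A second gadget handles arbitrary solutions, though it does not make the optimum unique.

\begin{proof}[Proof of Theorem~\ref{thm:shortcut}]
The left side is at most the right side, by the triangle inequality. For the converse, take costs $d$ on $U$ and an optimal solution $\bar x$ with a plain root $r$.

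For $u\ne r$, the cluster $C_u$ has two fronts $e_u^1,e_u^2$ for each support edge $e$ at $u$. They are joined by a \emph{junction edge} of value $1-\bar x_e/2$. Arrange the junction edges in a cycle, and connect the second front of each to the first front of the next by a thread, a prism and another thread in series. Each connecting piece, with its two fronts, is binary. Since $\sum_{e\in\delta(u)}\bar x_e/2=1$, we can omit exactly one junction edge, choosing $e$ with probability $\bar x_e/2$. This writes $x$ on $C_u$ as a convex combination of spanning trees.

Replace each support edge $e=uv$ not at $r$ by two copies $e_u^1e_v^1$ and $e_u^2e_v^2$, each of value $\bar x_e/2$. For each of the two edges $e=ru$, add a vertex $w_e$ with a 1-edge to $r$ and half-edges to $e_u^1$ and $e_u^2$. These half-edges are the two copies of $e$. The cluster $C_r$ consists of $r$ and the two vertices $w_e$. All degree constraints hold, so $x$ is feasible by Fact~\ref{fact:HK}.

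Let $T$ be drawn from any distribution over 1-trees with marginals $x$. For $u\neq r$ we have $x(E(C_u))=|C_u|-1$, so $T[C_u]$ is a tree. Hence $T$ contains at most one copy of each edge, and each $w_e$ has degree two. The cluster $C_u$ has as many triangles as fronts, and a path of fronts in $C_u$ stays within one junction edge. By Lemma~\ref{lem:binary}(a) and \eqref{eq:triangle}, every cluster is guarded, and hence protected.

Contracting the clusters turns $T$ into a 1-tree $\bar T$ with marginals $\bar x$. Conversely, $T$ is specified by $\bar T$, a choice of copy for each of its $|U|$ edges, and the trees $T[C_u]$. So the entropies satisfy
\[
H(T)\le H(\bar T)+|U|\log 2+\sum_{u\ne r}H(T[C_u]).
\]
Making these choices independently, with uniformly random copies, attains equality and gives marginals $x$. Therefore, if $T$ has maximum entropy, so does $\bar T$.

Take $c$ from Lemma~\ref{lem:transfer}. By (3), $\tour(T)$ is at least the length of a closed walk containing every edge of $\bar T$. The remaining steps of this walk have odd degree exactly at the odd vertices of $\bar T$. They therefore cost at least as much as a cheapest matching $\bar M$ on those vertices. Thus
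\[
\frac{\EE[\tour(T)]}{\OPT(c)}\ge\frac{\EE[d(\bar T)+d(\bar M)]}{\OPT(d)+\eta},
\]
and we let $\eta\to0$.
\end{proof}

\subsection{A Negatively Correlated Distribution with Ratio 3/2}

We construct a negatively correlated tree in which two given vertices are always odd. Let $G$ be the $7\times7$ toroidal grid, with $r=(0,0)$, $u=(2,2)$ and $u'=(5,5)$. A \emph{line} is a row or a column. No line meets two of the following three sets: $\{r\}$, the closed neighborhood of $u$, and the closed neighborhood of $u'$.

Let $D=\delta(u)\cup\delta(u')$. Choose $A\subseteq D$ uniformly among the sets that have three edges at one of $u,u'$ and one edge at the other. On the edges of $G-r$, let $x^A$ equal $1$ on $A$, $0$ on $D\setminus A$, and $\frac12$ elsewhere.

\begin{lemma}\label{lem:torus}
For every such $A$, the vector $x^A$ lies in the spanning tree polytope of $G-r$.
\end{lemma}

\begin{proof}
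Let $S$ be a nonempty set of vertices avoiding $r$. Put
\[
\Delta=|A\cap E(S)|-|(D\setminus A)\cap E(S)|,
\]
where $E(S)$ and $\delta(S)$ are taken in $G$. Since $G$ is 4-regular,
\[
x^A(E(S))=|S|-\tfrac14|\delta(S)|+\tfrac12\Delta .
\]
This equals $|S|-1$ when $S$ is all of $G-r$. Each line that meets both $S$ and its complement contributes at least two edges to $\delta(S)$. So it suffices to find $2+\Delta$ such \emph{split} lines. Note that $\Delta\le4$.

Suppose both $S$ and its complement contain a whole line. These two lines are parallel, so all seven lines in the other direction are split.

Suppose $S$ contains no whole line. Then every line meeting $S$ is split. If $S$ contains $u$ and $j$ of its neighbors, these vertices meet $2+j$ lines, and $\delta(u)$ contributes at most $j$ to $\Delta$. The same holds for $u'$, with different lines. If $S$ contains neither $u$ nor $u'$, then $\Delta=0$ and $S$ meets at least two lines.

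Finally, suppose the complement $Z$ of $S$ contains no whole line. Then every line meeting $Z$ is split, including the two through $r$. Since $|A|=|D\setminus A|$, we have
\[
\Delta=|(D\setminus A)\setminus E(S)|-|A\setminus E(S)|.
\]
If $u\in Z$, then $\delta(u)$ contributes at most $3-1=2$ to this expression, and $u$ gives two more split lines. If $u\notin Z$ and $j$ of its neighbors are in $Z$, then $\delta(u)$ contributes at most $j$, and those neighbors give at least $j$ more split lines. The same holds for $u'$.
\end{proof}

\begin{lemma}\label{lem:odd}
There is a negatively correlated random spanning tree of $G-r$, with all marginals $\frac12$, in which $u$ and $u'$ always have odd degrees summing to four.
\end{lemma}

\begin{proof}
Sample $A$, and then sample a negatively correlated tree $T$ with marginals $x^A$, using Lemma~\ref{lem:torus} and Fact~\ref{fact:CVZ}. Then $T\cap D=A$, and every edge has marginal $\frac12$.

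Suppose $F\subseteq D$ has $i$ edges at one of $u,u'$ and $j\le i$ edges at the other. The nonzero values of $\PP[F\subseteq A]$ for nonempty $F$ are
\[
\begin{array}{c|cccccc}
(i,j)&(1,0)&(2,0)&(3,0)&(1,1)&(2,1)&(3,1)\\\hline
\PP[F\subseteq A]&1/2&1/4&1/8&3/16&1/16&1/32
\end{array}
\]
and each is at most $2^{-|F|}$. For an arbitrary edge set $F$, conditioning on $A$ gives
\[
\PP[F\subseteq T]\le \PP[F\cap D\subseteq A]\cdot 2^{-|F\setminus D|}\le2^{-|F|}.
\]
The set $D\setminus A$ has the same distribution as $A$, so the same argument bounds $\PP[F\cap T=\emptyset]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Give every edge of $G$ value $\frac12$. Split each vertex into two cubic vertices joined by a 1-edge, and subdivide the 1-edge that comes from $r$ by a plain vertex $r_0$. Call the resulting vector $\bar x$.

Extend the tree of Lemma~\ref{lem:odd} by all the 1-edges and by an independent, uniformly random half-edge at each of the two copies of $r$. This is a random 1-tree with root $r_0$ and marginals $\bar x$. In particular $\bar x$ is feasible.

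Let $S$ and $S'$ be the pairs of vertices that come from $u$ and $u'$, and let $d(e)$ count how many of $\delta(S),\delta(S')$ contain $e$. Every feasible solution costs at least $4$, and $d(\bar x)=\OPT(d)=4$. Take the standard expansion $x$ with the metric of Lemma~\ref{lem:transfer}. By Lemma~\ref{lem:standard}, $x$ is the unique optimum.

Complete the 1-tree by choosing one edge from each bundle of each cluster, independently and according to $x$. Independent unions of negatively correlated sets are negatively correlated. So the result $T$ is a negatively correlated 1-tree with marginals $x$, and all clusters are protected.

A closed walk crosses every cut an even number of times. The walk of Lemma~\ref{lem:transfer}(3) crosses one of $\delta(S),\delta(S')$ at least three times, hence at least four times. It crosses the other at least twice. Thus $\tour(T)\ge6$, while $\OPT\le4+\eta$.
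\end{proof}

\subsection{A Lower Bound for Every Pairwise Negatively Correlated Distribution}

A \emph{cell} is a hexagon $v_0v_1\cdots v_5$ of half-edges together with two 1-edges $v_1v_4$ and $v_2v_5$, called its \emph{diagonals} (Figure~\ref{fig:gadgets}). All eight edges have length one. To \emph{substitute} a 1-edge $ww'$ of length one, we replace it by a new cell and two 1-edges $wv_0$ and $v_3w'$ of length zero, called \emph{links}.

Start with a single 1-edge of length one between two terminals. In each of $k\ge1$ rounds, substitute every 1-edge of length one. We call the result a \emph{strand}. It has $m=2^k-1$ cells and $m+1$ remaining diagonals, so its LP cost is
\[
L=3m+(m+1)=4m+1 .
\]
Join $N\ge3$ strands in a ring by identifying consecutive terminals. This defines a graph with lengths $\ell$ and a vector $\bar x$ in which every vertex is plain or cubic. Let $d$ be the shortest-path distance in this graph.

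For a cell, let $P$ consist of $v_1$, $v_4$ and all vertices substituted between them. Define $Q$ in the same way for $v_2$ and $v_5$. The cell has three \emph{pairs} of half-edges:
\[
\{v_1v_2,\,v_4v_5\},\qquad\{v_0v_1,\,v_0v_5\},\qquad\{v_2v_3,\,v_3v_4\}.
\]
Each pair has one edge in each of the two perfect matchings of the hexagon.

\begin{lemma}\label{lem:ring}
Deleting one terminal from the ring leaves a binary set, in which every pair is a bundle. The vector $\bar x$ is optimal for $d$, we have $d(e)=\ell(e)$ on its support, and $\OPT(d)=NL$.
\end{lemma}

\begin{proof}
By induction, $P$ and $Q$ are binary. The first pair joins them, the second adds $v_0$, and the third adds $v_3$. Links join the resulting sets to the vertices next to them. This proves the first claim, and $\bar x$ is feasible by Lemma~\ref{lem:binary}(b).

For each cell whose diagonals were substituted, put weight $y=\frac12$ on $P$, $Q$ and $P\cup Q$. For each other cell, put weight $\frac12$ on $\{v_1\},\{v_2\},\{v_4\},\{v_5\}$ and $P\cup Q$. These sets are tight, and every support edge satisfies $\ell(e)=\sum_{S:\,e\in\delta(S)}y_S$. It follows that
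\[
d(e)\ge\sum_{S:\,e\in\delta(S)}y_S
\]
for all pairs of vertices $e$, with equality on the support. So every feasible solution costs at least $2\sum_Sy_S=d(\bar x)=NL$. Traversing every cell recursively in the order $v_0,v_1,v_4,v_5,v_2,v_3$ gives a Hamiltonian cycle of this cost.
\end{proof}

Call a set $F$ of edges of a strand \emph{regular} if it contains all 1-edges and exactly one edge of each pair. Then $\ell(F)=L$. A cell is \emph{good} if its three half-edges in $F$ form a perfect matching of the hexagon, and \emph{bad} otherwise. Let $b(F)$ be the number of bad cells.

The next bound holds for each $F$ separately and is a sum over cells. This is why we need no concentration inequality.

\begin{lemma}\label{lem:join}
Let $F$ be regular, and let $J$ be a set of edges of the strand such that $F\uplus J$ has even degree at every vertex other than the terminals. Then $\ell(J)\ge2\,b(F)$.
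\end{lemma}

\begin{proof}
We use induction on the number of substitutions, performed one at a time. With none there is nothing to prove. Consider the last cell created, which replaced an edge $f$, and let $J_0$ be the part of $J$ among its eight edges.

The only edges leaving the cell are its two links, and both lie in $F$. So $J$ contains both links or neither. Each edge of the cell has exactly one end in $\{v_0,v_2,v_4\}$, and $F$ contains five of these edges and the link at $v_0$. Summing the degrees of these three vertices shows that $|J_0|$ is odd if $J$ contains the links, and even otherwise.

If $J$ contains neither link and the cell is bad, then some vertex of the cell is odd in $F$. So $J_0\neq\emptyset$, and $|J_0|\ge2$.

If $J$ contains both links, then $J_0$ must meet both $v_0$ and $v_3$, because they have degree two in $F$. They are not adjacent and $|J_0|$ is odd, so $|J_0|\ge3$.

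Now undo the substitution. Put $f$ into $F$, and put $f$ into $J$ exactly when $J$ contained the links. All remaining degrees are unchanged. The length of $J$ does not increase, and it drops by at least two if the cell was bad. The induction hypothesis completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Take the standard expansion $x$ of $\bar x$, with the metric of Lemma~\ref{lem:transfer} for $\eta=1$. By Lemmas~\ref{lem:standard} and~\ref{lem:ring}, $x$ is a half-integral cycle cut solution and the unique optimum, and $\OPT\le NL+1$. No covariance exceeds $\frac14$, so we may assume $\beta\le\frac14$.

Let $F$ be a set of edges of one expanded strand. If $F$ contains all its 1-edges and exactly one edge from every bundle of every cell and cluster, let $\Phi(F)=L+2\,b(F)$. Otherwise let $\Phi(F)=0$. Write $T_i$ for the part of $T$ in the $i$th expanded strand. We claim that
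\begin{equation}\label{eq:sum}
\tour(T)\ge\sum_{i=1}^N\Phi(T_i).
\end{equation}

If $\Phi(T_i)>0$, then the clusters of all cells in strand $i$ are protected. So the walk of Lemma~\ref{lem:transfer}(3) has a step along every edge of $T_i$ of positive length. Since $d=\ell$ on the support, we can keep these steps as edges of the ring and replace all other steps by shortest paths. Add two copies of every link, at no cost. The resulting multigraph has even degrees and contains the contracted set $T_i$ for each such $i$. In strand $i$, remove one copy of that set and reduce the remaining multiplicities modulo two. Lemma~\ref{lem:join} shows that the multigraph has length at least $L+2\,b(T_i)$ in that strand. This proves \eqref{eq:sum}.

At least $N-2$ strands avoid the root $r$, and in each of them $T_i$ is a forest. Suppose first that its marginals are exactly $x$. By Lemma~\ref{lem:binary}(a), $\Phi(T_i)>0$ always.

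Fix a cell, and let $e_1,e_2,e_3$ be a perfect matching of its hexagon. Let $\sigma_j=1$ if $e_j\in T$, and $\sigma_j=-1$ otherwise. The cell is good exactly when the three signs agree. Since $\EE[\sigma_j\sigma_l]=4\,\Cov(e_j,e_l)\le4\beta$,
\[
\PP[\text{the cell is good}]=\frac{1+\EE[\sigma_1\sigma_2+\sigma_1\sigma_3+\sigma_2\sigma_3]}{4}\le\frac14+3\beta .
\]
Using $m=(L-1)/4$, we obtain
\begin{equation}\label{eq:strand}
\EE[\Phi(T_i)]\ge L+\left(\tfrac32-6\beta\right)m\ge\left(\tfrac{11}{8}-\tfrac32\beta\right)L-\tfrac38 .
\end{equation}

To allow errors in the marginals, fix $k$. Let $\mathcal D_\theta$ be the set of pairs $(\beta,\mu)$, where $\beta\in[0,\frac14]$ and $\mu$ is a distribution over forests of one expanded strand, with marginals within $\theta$ of $x$ and covariances at most $\beta$. These sets are compact and decrease to $\mathcal D_0$ as $\theta\to0$. The function $\EE_\mu[\Phi]+\frac32\beta L$ is continuous on them. Hence for some $\theta>0$, depending only on $k$, inequality \eqref{eq:strand} holds on all of $\mathcal D_\theta$ with $\frac38$ replaced by $1$.

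Combining this with \eqref{eq:sum} gives
\[
\frac{\EE[\tour(T)]}{\OPT}\ge\frac{(N-2)\left(\left(\tfrac{11}{8}-\tfrac32\beta\right)L-1\right)}{NL+1}.
\]
For a sufficiently large $k$ and all sufficiently large $N$, the right side is at least $\frac{11}{8}-\frac32\beta-\epsilon$.
\end{proof}

\end{document}
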